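# Tight Fixed-Distribution Risk Bounds for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the coefficient of $1/n$ in the optimal learning curve of a deep ReLU classifier on a fixed realizable distribution. A fully connected network with $W$ parameters and depth $L$ polynomial in its width has VC dimension $d\asymp WL\log W$, and existing techniques place the coefficient between $W$ and $d$. We show that, averaged over sample sizes, it is $\Theta(d/\log(d/W))$. At its peaks it is $\Theta(d)$. If the learner knows the input distribution, the average drops to $\Theta(W)$. We also find the minimax cumulative risk at every horizon $n\ge d$, improving the classical bound $O(d\log(en/d))$ by an unbounded factor. The main tool is a lossy code for networks: from $n$ unlabeled points we build a codebook of rate $W\log(1+n/W)+O(d)$ whose distortion is only $O(W/n)$.

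## 1 Introduction

A long-standing question about neural networks is how fast their test error falls as data accumulate from one fixed source. For noiseless labels the benchmark rate is $\kappa/n$, and two classical theories disagree about $\kappa$. The asymptotic theory of regular models predicts that it is proportional to the number $W$ of parameters, whatever the architecture (Amari, 1993). Worst-case theory gives the VC dimension, which for ReLU networks of depth $L$ is of order $WL\log W$ (Bartlett et al., 2019). The worst case uses a different distribution for each $n$, so it does not settle the question. Whether actual learning curves follow the VC bound has been debated at least since Cohn and Tesauro (1992).

Two lines of work bear on this problem. The first proves lower bounds for a single distribution. Schuurmans (1997) and Antos and Lugosi (1998) obtain bounds that hold for infinitely many $n$. The latter treat halfspaces, polyhedra and a class of neural networks, with constants linear in the number of parameters. Bousquet et al. (2021) classify the possible rates, and Bousquet et al. (2023) characterize the constant attained infinitely often by a combinatorial dimension. To our knowledge that dimension has not been computed for deep networks. It also does not describe the curve at typical sample sizes.

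The second line studies the cumulative risk, which is the area under the learning curve. Haussler, Littlestone and Warmuth (1994) bound it by $O(d\log(en/d))$ for classes of VC dimension $d$. Haussler, Kearns and Schapire (1994) bound its Bayesian version by the entropy of the labels. Wu and Szpankowski (2026) obtain $O(d\log n)$ even under log loss with an unknown input distribution. When that distribution is unknown, these results leave $d$ as the coefficient of $\log n$.

In this paper we show that for deep networks the correct coefficient is neither $W$ nor $d$, but $d/\log(d/W)$.

### 1.1 Summary of Contributions

In Sections 2 and 3 we define peak and average coefficients and state the main theorem. In Section 4 we construct the codebook. It also gives a growth function bound for ReLU networks in which depth does not multiply $\log n$. In Section 5 we use the codebook to build a learner whose cumulative risk beats the VC bound. In Section 6 we prove a matching lower bound on a single distribution. In Section 7 we show that knowing the input distribution restores parameter counting on average, but does not remove the peaks. Longer proofs are in Appendix A.

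## 2 Problem Formulation

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $[r]=\{1,\dots,r\}$, $z_+=\max(z,0)$, and $\mathbb I[\cdot]$ for an indicator.

### 2.1 Realizable Learning

Let $\mathcal H$ be a class of binary classifiers. Its growth function $\Pi(n)$ is the largest number of labelings it induces on $n$ points. A *realizable distribution* is a pair $P=(\mu,h)$, where $\mu$ is a marginal on inputs and $h\in\mathcal H$. The examples are $Z_t=(X_t,Y_t)$, with $X_t$ i.i.d. from $\mu$ and $Y_t=h(X_t)$.

A learner $A$ maps $Z^n=(Z_1,\dots,Z_n)$ to a classifier. It may be randomized, and its output need not lie in $\mathcal H$.

**Definition (Learning curve and cumulative risk).**
$$e_n(A,P)=\mathbb P\big[A(Z^n)(X_{n+1})\ne Y_{n+1}\big],\qquad M_n(A,P)=\sum_{t=0}^{n-1}e_t(A,P).$$

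Thus $M_n$ is the expected number of mistakes in $n$ rounds of online prediction.

### 2.2 ReLU Networks

An *architecture* is a feedforward graph with $W$ real parameters and $U$ non-input units arranged in $L\ge2$ layers. Every unit has its own bias. Hidden units apply $z\mapsto z_+$, and the last layer is a single unit applying $z\mapsto\mathbb I[z>0]$. The weights are unrestricted. We put
$$b=L\ln(2U)>e .$$

Our upper bounds hold for every architecture. Our lower bounds concern the fully connected class $\mathcal H_{m,L}$, which has $L-1$ hidden layers of width $m$ and any input dimension between $5$ and $m$. We assume $m\ge16$ and $L\ge8$, so that $W\asymp m^2L$.

### 2.3 Peak vs. Average Coefficients

The sequence $ne_n$ need not converge, so we measure it in two ways.

**Definition (Coefficients).**
$$\kappa_{\rm peak}=\inf_A\sup_P\limsup_{n\to\infty}\,n\,e_n(A,P),\qquad \kappa_{\rm avg}=\inf_A\sup_P\limsup_{n\to\infty}\frac{M_n(A,P)}{\ln n}.$$

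In both, $P$ is fixed before $n$ grows. The second averages $ne_n$ on a logarithmic scale. We also consider the minimax cumulative risk $M_n^*=\inf_A\sup_PM_n(A,P)$. Each quantity has a *known-marginal* version, in which $A$ is given $\mu$.

## 3 Risk Bounds for Deep Networks

**Theorem 1.** *Consider $\mathcal H_{m,L}$ with $L\le m^{10}$, and let $d=WL\ln m$. The VC dimension is of order $d$, and the following values hold up to universal constant factors.*

| | $\kappa_{\rm peak}$ | $\kappa_{\rm avg}$ | $M_n^*$ for $n\ge d$ |
|---|---|---|---|
| Unknown marginal | $d$ | $\dfrac{d}{\ln(d/W)}$ | $d+\dfrac{d}{\ln(d/W)}\ln\dfrac nd$ |
| Known marginal | $d$ | $W$ | $d+W\ln\dfrac nd$ |

*The lower bounds on $\kappa_{\rm avg}$ remain true with $\liminf$ in place of $\limsup$.*

The exponent $10$ can be replaced by any constant. The peak and average values are compatible because the peaks are rare. For the learner of Section 5 and any $P$, the set of $n$ with $e_n\ge\varepsilon d/n$ has upper logarithmic density at most $C/(\varepsilon\ln(d/W))$.

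We use the following standard results.

- **One-inclusion graphs** (Haussler, Littlestone and Warmuth, 1994; Haussler, 1995). Let $V\subseteq\{0,1\}^t$ have VC dimension at most $D$, and join vectors that differ in one coordinate. This graph has an orientation with out-degrees at most $D$. Consequently, a class of VC dimension at most $D$ has a learner with $e_n\le D/(n+1)$.
- **Weighted majority** (Littlestone and Warmuth, 1994). Given a prior $\pi$ on countably many classifiers, there is an online rule whose number of mistakes is at most $4\big(\text{mistakes of }g+\ln(1/\pi(g))\big)$ for every $g$.
- **Sign patterns** (Warren, 1968; Anthony and Bartlett, 1999, Theorem 8.3). For $k\ge W$ polynomials $p_i$ of degree at most $L$ on $\mathbb R^W$, the vector $(\mathbb I[p_i>0])_{i\le k}$ takes at most $2(2ekL/W)^W$ values.
- **Components** (Milnor, 1964). The common zero set in $\mathbb R^W$ of polynomials of degree at most $L$ has at most $(2L)^W$ connected components.

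## 4 Bounding the Rate and Distortion of a Network

The usual way to discretize a class with $t$ unlabeled points is to keep one classifier for each labeling. The approximation guarantee for this list scales with the VC dimension. The next lemma gives a list whose error scales with $W$.

**Lemma 2 (Codebook).** *For every architecture there is a randomized map from finite input sequences $S$ to finite lists $\mathcal G(S)\subseteq\mathcal H$ with the following properties.*

1. *(Rate) $\ln|\mathcal G(S)|\le W\ln(1+|S|/W)+CWb$.*
2. *(Coverage) Almost surely, $\mathcal G(S)$ realizes every labeling of $S$ that $\mathcal H$ does.*
3. *(Distortion) Fix $\mu$, $h\in\mathcal H$ and a measurable set $R$. Draw $t$ i.i.d. points from $\mu$, and let $S$ consist of those in $R$. Then*
$$\mathbb E\min_{g\in\mathcal G(S)}\mu\{x\in R:g(x)\ne h(x)\}\le\frac{W+1}{t+1}.$$

The proof is in the appendix. The idea is to move the weights of $h$ continuously while preserving all activations on $S$. Whenever a constraint blocks the motion, we keep that constraint tight from then on. After at most $W$ such events we reach one of finitely many prescribed points.

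Naming this point takes $O(Wb)$ bits in addition to the blocking constraints. But once $h$ is fixed, only $W+1$ sample points influence which point is reached. The additional bits therefore cost rate and no distortion.

Counting through intersections of generic level sets goes back to Warren (1968), and we count activation patterns as in Bartlett, Maiorov and Meir (1998). The distortion bound uses the leave-one-out argument familiar from stable compression (see Bousquet et al., 2020). Here the stable rule has access to the target network.

Properties 1 and 2 give the following.

**Corollary 3.** *For every architecture, $\ln\Pi(n)\le W\ln(1+n/W)+CWb$. In particular, the VC dimension is at most $CWb$.*

The VC bound is known. For $n\ge W$, the standard bounds on $\ln\Pi(n)$ are $O(WL\ln(2nU/W))$ (Bartlett et al., 2019) and $W\ln(n/W)+O(WU)$ (Goldberg and Jerrum, 1995). Corollary 3 combines the additive term of the first with the coefficient of $\ln n$ in the second.

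### 4.1 Example: Interpolating Networks

The probability that some classifier consistent with $n$ examples has error above $\varepsilon$ is at most $2\Pi(2n)2^{-\varepsilon n/2}$ (Blumer et al., 1989). So with probability $1-\delta$, every interpolating network has error at most
$$C\,\frac{Wb+W\ln(1+n/W)+\ln(1/\delta)}{n}.$$
In the setting of Theorem 1, arbitrary interpolation therefore attains the optimal PAC rate $(d+\ln(1/\delta))/n$ for all $d\le n\le Wm^L$.

### 4.2 Example: Random Weights

Fix $\mu$ and draw the weights from any prior. The mutual information between the weights and $Z^n$ equals $H(Y^n\mid X^n)$, which is at most $\ln\Pi(n)$ (Haussler, Kearns and Schapire, 1994; Nokleby and Beirami, 2021). By Corollary 3, it grows no faster than $W\ln n$ at any depth. For this reason the lower bound of Section 6 lets the marginal depend on the target.

## 5 Bounding the Cumulative Risk from Above

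A codebook built at time $T$ contains a classifier that makes $O(\rho W)$ mistakes in expectation up to time $\rho T$. Learning which classifier to use costs about the rate of the codebook. Taking $\rho\approx\sqrt b$, we pay $O(Wb)$ only once in every $\Theta(\ln b)$ doublings of the sample size. Rebuilding a cover in epochs is an idea of Lazaric and Munos (2009). The small distortion is what permits long epochs.

The term $W\ln(1+T/W)$ in the rate would sum to order $\ln^2n$ over the epochs. We remove it by building the codebook only on a small region of uncertainty.

**Lemma 4 (Abstention).** *Let $\mathcal H$ have VC dimension at most an integer $D\ge1$, and let $0<\gamma<1/2$. There are maps $f_t$ from inputs to $\{0,1,\perp\}$, with $f_t$ determined by $Z^{t-1}$, such that for every realizable distribution and $n\ge D$,*
$$\sum_{t\le n}\mathbb P[f_t(X_t)=1-Y_t]\le\frac{2D\ln(en/D)}{\ln(1/(2\gamma))},\qquad \sum_{t\le n}\mathbb P[f_t(X_t)=\perp]\le\frac{4D\ln(en/D)}{\gamma^2}.$$

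A statement of this kind also follows by thresholding the log-loss forecaster of Wu and Szpankowski (2026). The appendix gives a direct proof of the form we need. It combines abstention by exponential weights (Freund, Mansour and Schapire, 2004) with the weighted edge count of Haussler (1995).

**Theorem 5.** *For every architecture there is a learner such that, for every realizable $P$ and every $n\ge Wb$,*
$$M_n\le CWb+C\,\frac{Wb}{\ln b}\,\ln\frac{n}{Wb}.$$

*Proof.* By Corollary 3, choose an integer $D$ that bounds the VC dimension and satisfies $Wb\le D\le CWb$. Put
$$\gamma=e^{-b}/2,\qquad \rho=\lceil\sqrt b\,\rceil\ge2,\qquad T_k=4D\rho^k .$$
Predict arbitrarily up to time $T_0$. Epoch $k\ge0$ consists of the rounds in $(T_k,T_{k+1}]$ and runs as follows.

1. Draw $\tau_k$ uniformly from the integers in $(T_k/4,T_k/2]$. Let $R_k=\{x:f_{\tau_k}(x)=\perp\}$.
2. Let $S_k$ consist of the inputs from rounds $(T_k/2,T_k]$ that lie in $R_k$.
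3. Predict with $f_{\tau_k}$ outside $R_k$. On the rounds with $X_t\in R_k$, run weighted majority with the uniform prior on $\mathcal G(S_k)$.

The claim is trivial for $n\le4D$. Otherwise let $K=\lceil\log_\rho(n/(4D))\rceil$ be the number of epochs begun by time $n$, and let $\Lambda=\ln(en/D)$. Then
$$K\le1+\Lambda/\ln\rho,\qquad \Lambda\le5K\ln\rho. \tag{1}$$

*Mistakes outside $R_k$.* Let $\epsilon_k=\mu\{x:f_{\tau_k}(x)=1-h(x)\}$. The intervals $(T_k/4,T_k/2]$ are disjoint, so Lemma 4 gives
$$\sum_{k<K}T_k\,\mathbb E\epsilon_k\le\frac{8D\Lambda}{b},\qquad \sum_{k<K}T_k\,\mathbb E\mu(R_k)\le\frac{16D\Lambda}{\gamma^2}. \tag{2}$$
Epoch $k$ has at most $\rho T_k$ rounds, whose examples are independent of $f_{\tau_k}$. The expected total number of these mistakes is thus at most $8\rho D\Lambda/b\le C\rho W\Lambda$.

*Mistakes inside $R_k$.* The inputs in rounds $(T_k/2,T_k]$ are independent of $R_k$, so Lemma 2 applies conditionally on $R_k$. Consider the member of $\mathcal G(S_k)$ with the least population error on $R_k$. Its expected number of mistakes in $R_k$ during the epoch is at most
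$$\rho T_k\,\frac{W+1}{T_k/2+1}\le4\rho W.$$
Next, $\mathbb E|S_k|=(T_k/2)\,\mathbb E\mu(R_k)$. By (1) and (2),
$$\frac1{KW}\sum_{k<K}\mathbb E|S_k|\le\frac{40D\ln\rho}{W\gamma^2}\le e^{Cb}.$$
The rate bound and Jensen's inequality now give $\sum_{k<K}\mathbb E\ln|\mathcal G(S_k)|\le CKWb$.

Applying the weighted majority bound in each epoch, we obtain
$$M_n\le4D+C\rho W\Lambda+CK(\rho W+Wb).$$
The result follows from (1), since $\rho\le Cb/\ln b$ and $\ln\rho\ge\frac12\ln b$. ∎

## 6 Bounding the Cumulative Risk from Below

VC lower bounds for deep networks store bits in the weights and extract the leading ones (Bartlett, Maiorov and Meir, 1998; Bartlett et al., 2019). We let the input supply an offset and a scale, so that one network can read arbitrarily far into the expansion of each stored number. The extractor is a homogeneous version of the sawtooth of Telgarsky (2016).

Let $\Delta(y)=1-|2y-1|$ be the tent map on $[0,1]$, and let $\Delta^j$ be its $j$-th iterate.

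**Lemma 6.** *For $\mathcal H_{m,L}$ there are integers $N$ and $B\ge3$, with $cW\le N\le W$ and $cL\ln m\le B\le L\ln m$, and an encoding of triples $(i,o,s)\in[N]\times[0,1]\times(0,1]$ as inputs, such that for every $\theta\in[0,1]^N$ the class contains classifiers satisfying*
$$h_\theta(i,o,s)=\mathbb I\Big[0<\theta_i-o<s\ \text{ and }\ \Delta^B\Big(\frac{\theta_i-o}{s}\Big)>\frac12\Big],\qquad h'_\theta(i,o,s)=\mathbb I[\theta_i>o].$$

From now on let $\theta$ be uniform on $[0,1]^N$, and ignore the null event that a coordinate is a dyadic rational. Write $\theta_i=0.a_{i,1}a_{i,2}\ldots$ in binary, put $a_{i,0}=0$, and define
$$\xi_{i,k}=a_{i,k}\oplus a_{i,k+1}\qquad(k\ge0).$$
These are independent fair bits. Define the input
$$x_{i,k}(\theta)=\big(i,\ 2^{-k}\lfloor2^k\theta_i\rfloor,\ 2^{-k}\big).$$
For non-dyadic $y$, we have $\Delta^B(y)>1/2$ exactly when binary digits $B$ and $B+1$ of $y$ differ. Hence
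$$x_{i,k}(\theta)\text{ is determined by }\xi_{i,0},\dots,\xi_{i,k-1},\qquad h_\theta(x_{i,k}(\theta))=\xi_{i,k+B}. \tag{3}$$

An input with large $k$ reveals the labels of inputs with much smaller $k$. The marginal must therefore decay quickly enough in $k$, and this is where the factor $\ln B$ is lost. As in Bousquet et al. (2021, 2023), the support of the marginal depends on the target.

Put $\beta=B/\ln B\ge e$ and $q=e^{-1/\beta}\ge1/2$. Let $P_\theta$ have target $h_\theta$ and input $x_{i,k}(\theta)$, where $i$ is uniform on $[N]$ and $k\ge0$ is independent with probabilities $p_k=(1-q)q^k$.

**Theorem 7.** *For every learner $A$ and every $t\ge N\beta/4$,*
$$\mathbb E_\theta\,e_t(A,P_\theta)\ge\frac{N\beta}{32\,t}.$$
*Moreover, for almost every $\theta$,*
$$\liminf_{n\to\infty}\frac{M_n(A,P_\theta)}{\ln n}\ge\frac{N\beta}{8}.$$

*Proof.* The symbols $(i,k)$ drawn in successive rounds are i.i.d. and independent of $\theta$. Call a round with symbol $(i,k)$ *fresh* if no earlier round had symbol $(i,k)$, or a symbol $(i,k')$ with $k'>k+B$.

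Condition on all symbols and on the learner's randomness. By (3), the label in a fresh round is a fair bit independent of everything the learner has seen. So the mistake indicators in fresh rounds are independent fair bits.

We have $p_k\le q^k/\beta$ and $q^B=1/B\le1/\beta$. Given that round $t+1$ has symbol $(i,k)$, it fails to be fresh with probability at most
$$\frac tN\big(p_k+q^{k+B+1}\big)\le\frac{2tq^k}{N\beta}.$$
This is at most $1/2$ when $q^k\le N\beta/(4t)$. Such values of $k$ have total probability at least $qN\beta/(4t)\ge N\beta/(8t)$. The first claim follows.

For the second claim, the order in which the symbols first appear has the same law as the order of the variables $E_{i,k}/p_k$, where the $E_{i,k}$ are i.i.d. standard exponentials. In this representation, the first appearance of $(i,k)$ is fresh exactly when
$$E_{i,k}<\inf_{l>B}q^{-l}E_{i,k+l}.$$
For each $i$, these events form a stationary ergodic sequence in $k$. Since $q/(1-q)\le\beta$, their common probability is
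$$\Big(1+\frac{q^{B+1}}{1-q}\Big)^{-1}\ge\frac12 .$$

Each symbol with $k\le\frac\beta2\ln n$ has probability at least $(1-q)/(N\sqrt n)$. By Borel–Cantelli, almost surely all these symbols have appeared by time $n$, for every large $n$. By the ergodic theorem there are then at least $(N\beta/4-o(1))\ln n$ fresh rounds. By the strong law, at least $(N\beta/8-o(1))\ln n$ of them are mistakes, almost surely. Fatou's lemma, applied conditionally on $\theta$, completes the proof. ∎

## 7 Known vs. Unknown Marginals

A learner that knows $\mu$ can build all of its codebooks in advance. It then pays the $O(Wb)$ term only once.

**Theorem 8.** *Suppose the learner is given the marginal.*

1. *For every architecture there is a learner with $M_n\le CWb+CW\ln(n/W)$ for all realizable $P$ and all $n\ge2W$.*
2. *For $\mathcal H_{m,L}$ there is a marginal $\mu_1$ such that every learner satisfies $\mathbb E_\theta\,e_t\ge N/(2t+4N)$ on $(\mu_1,h'_\theta)$ for all $t$. For almost every $\theta$, it also satisfies $\liminf_nM_n/\ln n\ge N/2$.*
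3. *For $\mathcal H_{m,L}$ there is a marginal $\mu_2$ such that, for every learner, some $(\mu_2,h_\theta)$ has $\limsup_n ne_n\ge NB/16$.*

Part 1 is the covering approach of Benedek and Itai (1991), applied with Lemma 2. Part 2 is the classical lower bound for independent thresholds. Part 3 uses the Fatou argument of Antos and Lugosi (1998).

In the setting of Theorem 1, knowing the marginal thus improves the average coefficient by a factor of order $L\ln m/\ln(L\ln m)$. Golovnev, Pál and Szörényi (2019) prove a related separation in sample complexity for coordinate projections. Here the separation appears even though the worst case over all marginals is taken in both settings.

## 8 Conclusion

On a fixed distribution, a deep ReLU network can force error of order $d/n$ infinitely often. On average the optimal error is smaller by a factor $\log(d/W)$, and with a known marginal it is of order $W/n$.

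Our learners are not computationally efficient, and the hard instances use weights and inputs of unbounded precision. When the depth is superpolynomial in the width, Theorems 5, 7 and 8 still hold, but $b$ and $B$ differ by a factor of order $\ln(mL)/\ln m$. The same gap appears in the VC bounds of Bartlett et al. (2019).

## Appendix A: Proofs of Results from the Main Text

### A.1 Proofs for Section 3

**Proof of Theorem 1.** Since $L\le m^{10}$, we have $b\asymp B\asymp d/W$. Hence $Wb\asymp NB\asymp d$ and $N\beta\asymp d/\ln(d/W)$.

The VC dimension is at most $Cd$ by Corollary 3. For the converse, fix $\xi_{i,k}=0$ for all $i$ and all $k<B$. By (3), the $NB$ inputs $(i,0,2^{-k})$ with $0\le k<B$ are shattered as the remaining bits vary.

The bounds on $\kappa_{\rm peak}$ follow from the one-inclusion learner and Theorem 8(3). The other upper bounds follow from Theorems 5 and 8(1), using $M_n\le n$ when $n<Wb$. The lower bounds on $\kappa_{\rm avg}$ are in Theorems 7 and 8(2).

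It remains to bound $M_n^*$ from below. A uniform marginal and uniformly random labels on the shattered set force average risk at least $1/4$ for $t\le NB/2$. So $M_n^*\ge cd$, whether or not the marginal is known. Summing the bounds on $\mathbb E_\theta e_t$ from Theorems 7 and 8(2) over $d\le t<n$ gives the logarithmic terms, up to an additive $O(d)$. Combining the two lower bounds proves the claim. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 2.** Let $z_u(x;w)$ be the pre-activation of unit $u$ on input $x$ with parameters $w$. The *pattern* of $w$ at $x$ is the vector $\sigma\in\{\pm1\}^U$ with $\sigma_u=1$ exactly when $z_u(x;w)>0$. It includes the output unit, so it determines the label.

For any $\sigma$, let $p_{x,\sigma,u}(w)$ be the pre-activation of $u$ when each hidden unit $v$ applies the identity if $\sigma_v=1$ and the zero map otherwise. This is a polynomial in $w$ of degree at most $L$. Induction over the layers shows that
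$$\sigma_u\,p_{x,\sigma,u}(w)>0\ \text{ for all }u\quad\Longrightarrow\quad w\text{ has pattern }\sigma\text{ at }x. \tag{4}$$

*Base points and paths.* For each list of at most $W$ polynomials of degree at most $L$, fix a base point in every connected component of their common zero set. For each point of the zero set, also fix a continuous path within that set to the base point of its component. The empty list has zero set $\mathbb R^W$.

By Hardt's triviality theorem and semialgebraic triangulation (Bochnak, Coste and Roy, 1998, Chapter 9), these choices can be made semialgebraically in the coefficients and the starting point. All maps below are therefore measurable.

*The list.* Let $S=(x_1,\dots,x_k)$. Attach to each pair $(i,u)$ an independent mark $c_{i,u}$, uniform on $(0,1)$. We always order pairs lexicographically. Given patterns $\sigma^i$ at the inputs $x_i$, put
$$Q_{i,u}(w)=\sigma^i_u\,p_{x_i,\sigma^i,u}(w)-c_{i,u}.$$
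The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero, and there are finitely many choices of pairs and patterns. So almost surely, for every choice of patterns,
$$\text{no }W+1\text{ of the polynomials }Q_{i,u}\text{ have a common zero.} \tag{5}$$

Consider each set $J$ of at most $W$ pairs, together with each joint pattern that some parameter vector realizes on the inputs appearing in $J$. Include in $\mathcal G(S)$ the networks at all base points of $\{w:Q_a(w)=0\text{ for all }a\in J\}$.

*Rate.* There are at most $\big(e(1+kU/W)\big)^W\le(eU)^W(1+k/W)^W$ sets $J$. Each involves at most $W$ inputs.

Once the patterns of the earlier layers on these inputs are fixed, the next layer is described by at most $WU$ polynomials of degree at most $L$. That layer therefore has at most $(4eUL)^W$ joint patterns, and the whole network has at most $(4eUL)^{WL}$. Each zero set has at most $(2L)^W$ base points. Multiplying these bounds and using $L\le U$ proves property 1.

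*A feasible starting point.* Fix a target with parameters $w^*$, and let $\sigma^i$ be its pattern at $x_i$. Call $w$ *feasible* if $Q_{i,u}(w)\ge0$ for all $(i,u)$. By (4), every feasible $w$ labels $S$ as the target does.

For an integer $j\ge1$, form $w^{(j)}$ from $w^*$ in two steps. First lower every bias in layer $l$ by $j^{\,l-L-1}$. Then multiply all biases, and all weights leaving input nodes, by $j^{L+1}$. The ReLU is Lipschitz and positively homogeneous, so for $u$ in layer $l$,
$$z_u(x;w^{(j)})=j^{L+1}z_u(x;w^*)-j^{\,l}\big(1+O(1/j)\big)\qquad(j\to\infty).$$
This tends to $+\infty$ if $z_u(x;w^*)>0$, and to $-\infty$ otherwise.

Let $j(x)$ be the least index from which onward all these pre-activations have their limiting signs and absolute value at least $1$. Let $i_0$ be the first index maximizing $j(x_i)$. Then $w^{(j(x_{i_0}))}$ is feasible, and we start there. If $S$ is empty, we start at $w^{(1)}$.

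*The walk.* Begin with $J=\emptyset$. At each stage, the current point is feasible and satisfies $Q_a=0$ for all $a\in J$. Let $\phi$ be the chosen path from it to a base point of this zero set. If the whole path is feasible, output its endpoint.

Otherwise put $t_a=\inf\{t:Q_a(\phi(t))<0\}$, and let $a$ be the first pair minimizing $t_a$. By continuity, $\phi(t_a)$ is feasible and $Q_a(\phi(t_a))=0$. Also $a\notin J$, because the polynomials indexed by $J$ vanish along $\phi$. Move to $\phi(t_a)$, add $a$ to $J$, and repeat.

By (5), we always have $|J|\le W$, so the walk ends. Its output is feasible and belongs to $\mathcal G(S)$. This proves property 2.

*Distortion.* Call an index *essential* if it is $i_0$ or appears in the final set $J$. There are at most $W+1$ essential indices. Deleting any other input, with its marks, changes neither the starting point nor any step of the walk.

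Now draw $t+1$ i.i.d. marked inputs, and run the walk on those in $R$. Let $g_{-i}$ be the output when input $i$ is left out. If $X_i\in R$ and $i$ is not essential, then $g_{-i}$ equals the output of the full run, which labels $X_i$ correctly. Hence, almost surely,
$$\sum_{i=1}^{t+1}\mathbb I\big[X_i\in R,\ g_{-i}(X_i)\ne h(X_i)\big]\le W+1.$$
Every term has expectation $\mathbb E\,\mu\{x\in R:g(x)\ne h(x)\}$, where $g\in\mathcal G(S)$ is the output obtained from $t$ draws. This proves property 3. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 4.** Let $V_t$ be the set of labelings of $(X_1,\dots,X_t)$ realized by $\mathcal H$. Give $v\in V_t$ the weight $\gamma^{|\{i:v_i\ne Y_i\}|}$, and let $\Phi_t$ be the total weight. Then $\Phi_0=1$, and $\Phi_t\ge1$ by realizability.

For $y\in\{0,1\}$, let $q_t(y)$ be the fraction of the weight of $V_{t-1}$ carried by labelings that can be extended with label $y$ at $X_t$. Then $q_t(0)+q_t(1)=1+s_t$, where $s_t$ is the fraction that can be extended both ways. If $q_t(y)\le\gamma$ for some $y$, which is then unique, set $f_t(X_t)=1-y$. Otherwise abstain.

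Define
$$\alpha_t=q_t(Y_t)+\gamma\big(1-q_t(Y_t)\big)\le1,\qquad r_t=\gamma s_t\,\Phi_{t-1}/\Phi_t .$$
We have
$$\frac{\Phi_t}{\Phi_{t-1}}=q_t(Y_t)+\gamma q_t(1-Y_t)=\alpha_t+\gamma s_t=\frac{\alpha_t}{1-r_t}.$$
This ratio lies between $(1+\gamma)s_t$ and $2$. Thus $r_t\le1/2$ and $s_t\le2r_t/\gamma$.

Assign to each edge of the one-inclusion graph on $V_t$ the smaller weight of its two endpoints. The edges in direction $t$ have total weight $r_t\Phi_t$. An orientation with out-degrees at most $D$ shows that all edges together have weight at most $D\Phi_t$. The $t$ directions are exchangeable, so $\mathbb Er_t\le\min(1,D/t)$.

Write $\Gamma=D\ln(en/D)$. Then $\sum_{t\le n}\mathbb Er_t\le\Gamma$. Since $\Phi_n\ge\Phi_0$,
$$\sum_{t\le n}\mathbb E\ln\frac1{\alpha_t}\le\sum_{t\le n}\mathbb E\ln\frac1{1-r_t}\le2\Gamma .$$

A wrong prediction means $q_t(Y_t)\le\gamma$, and hence $\alpha_t\le2\gamma$. This gives the first bound. An abstention implies $q_t(1-Y_t)>\gamma$, so
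$$\mathbb I[f_t(X_t)=\perp]\le\frac{1-q_t(Y_t)+s_t}{\gamma}\le\frac2\gamma\ln\frac1{\alpha_t}+\frac{2r_t}{\gamma^2}.$$
Here we used $1-\alpha_t=(1-\gamma)(1-q_t(Y_t))$. The expectations sum to at most $(4/\gamma+2/\gamma^2)\Gamma\le4\Gamma/\gamma^2$. ∎

### A.4 Proofs for Section 6

**Proof of Lemma 6.** Let $r\ge2$ be the largest power of two not exceeding $m/8$, and let $\ell=\lfloor L/2\rfloor-1\ge3$. Then $N=r^2\ell$ and $B=\ell\log_2r$ satisfy the stated bounds.

Identify $i\in[N]$ with $(i_1,i_2,i_3)\in[r]\times[r]\times[\ell]$. The input is $(i_1,i_2,i_3,o,s)$, padded with zeros. A nonnegative value can be copied to the next layer by one unit.

*Selecting $\theta_i$.* The first hidden layer computes $(i_1-j)_+$ and $(i_2-j)_+$ for $0\le j<r$. Every function of $i_1\in[r]$, and every function of $i_2\in[r]$, is a linear combination of these $2r$ features. This layer also computes $(i_3-1)_+$ and $(1-i_3)_+$, and copies $o$ and $s$.

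For $p\in[\ell]$, hidden layer $p+1$ contains the $r$ units
$$\big(\theta_{(i_1,j,p)}-|i_2-j|-|i_3-p|\big)_+,\qquad j\in[r].$$
Such a unit equals $\theta_i$ when $(j,p)=(i_2,i_3)$, and zero otherwise. The layer also copies the $2r$ features, $o$ and $s$. It computes $(i_3-p-1)_+$ and $(p+1-i_3)_+$ for the next layer, and keeps the sum of all earlier selection units. This takes $3r+5\le m$ units.

Now $z=\theta_i-o$ is a linear function of hidden layer $\ell+1$. Copying $z_+$ to the output gives $h'_\theta$.

*Extracting a bit.* Consider the map
$$z\longmapsto r\Big[z_++2\sum_{j=1}^{r-1}(-1)^j(z-js/r)_++(z-s)_+\Big].$$
It equals $s\,\Delta^{\log_2r}(z/s)$ on $[0,s]$ and vanishes elsewhere. Together with a copy of $s$, it needs one layer of $r+2$ units. Apply it $\ell$ times, and subtract $s/2$ at the output unit. This gives $h_\theta$ using $2\ell+1\le L-1$ hidden layers. Any remaining layer copies its inputs. ∎

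### A.5 Proofs for Section 7

**Proof of Theorem 8.**

*Part 1.* For each $k\ge1$, draw $W2^k$ points from $\mu$ and build their codebook $\mathcal G_k$. Run weighted majority with prior mass $1/(k(k+1))$ spread uniformly over $\mathcal G_k$.

Given $n$, take $k=\lceil\log_2(n/W)\rceil$. By Lemma 2, the member of $\mathcal G_k$ with least population error makes at most $W+1$ mistakes in expectation in $n$ rounds. The logarithm of its inverse prior mass is at most $CWb+CW\ln(n/W)$.

*Part 2.* Under $\mu_1$, let $i$ and $o$ be independent and uniform, and let $s=1$. Given the past, each $\theta_i$ is uniform on an interval. Call a round *informative* if $o$ falls in the current interval for its index $i$. Given the past and that the round is informative, any prediction is wrong with probability at least $\int_0^1\min(y,1-y)\,dy=1/4$.

After $k$ earlier visits to index $i$, the next visit is informative exactly when its $o$ is adjacent to $\theta_i$ among $k+2$ i.i.d. uniform variables. This has probability $2/(k+2)$. In round $t+1$ we have $\mathbb Ek=t/N$, so Jensen's inequality gives $\mathbb E_\theta e_t\ge N/(2t+4N)$.

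Given $\theta$, the informative visits to $i$ are the records for closeness to $\theta_i$ from the left and from the right. By the strong law for records, each index has $(2+o(1))\ln n$ informative visits by time $n$, almost surely. The martingale strong law then gives at least $(N/2-o(1))\ln n$ mistakes almost surely. Apply Fatou's lemma conditionally on $\theta$.

*Part 3.* For $j\ge0$, let stage $j$ be the finite set
$$\mathcal X_j=\big\{(i,\,a2^{-k},\,2^{-k}):\ i\in[N],\ \ 2jB\le k<(2j+1)B,\ \ a\in\{0,\dots,2^k-1\}\big\}.$$
Let $\mu_2$ give mass $\nu_j$ to every point of $\mathcal X_j$, where $\nu_{j+1}|\mathcal X_{j+1}|=\nu_j/2$ and $\nu_0$ normalizes the total. The stages after $j$ have total mass at most $\nu_j$. Put $n_j=\lfloor1/(4\nu_j)\rfloor$, which tends to infinity.

Exactly $NB$ points of $\mathcal X_j$ have the form $x_{i,k}(\theta)$. Call them *live*. All other points of $\mathcal X_j$ have label $0$. By (3), the bits $\xi_{i,k}$ with $k<(2j+1)B$ determine which points are live, and they determine all labels in earlier stages. Given these bits, the live labels in stage $j$ are independent fair bits.

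With $n_j$ training examples, let $F_j$ be the event that the test point is live in stage $j$, and that the training set contains neither this point nor any point of a later stage. Then $\mathbb P[F_j\mid\theta]$ does not depend on $\theta$, and
$$\mathbb P[F_j\mid\theta]\ge NB\nu_j(1-2n_j\nu_j)\ge NB\nu_j/2 .$$
Given $F_j$, the test label is a fair bit independent of the learner's observations. So $\eta_j(\theta)=\mathbb P[\text{mistake}\mid F_j,\theta]$ lies in $[0,1]$ and has mean $1/2$.

By the reverse Fatou lemma, some $\theta$ has $\limsup_j\eta_j(\theta)\ge1/2$. Since $n_j\nu_j\to1/4$, this $\theta$ satisfies $\limsup_j n_je_{n_j}\ge NB/16$. ∎
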